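# Equally Spaced Appointments and the Shape of the Server's Response to Congestion

Claude

*Autonomous unpublished manuscript*

This paper determines when appointments should be equally spaced for a server who works faster on customers who have waited. Customers are identical, and their nominal service times are independent with a log-concave density. Each service is shortened by a bounded nondecreasing function of the customer's wait, with slope at most one. The objective is a weighted cost of waiting, speedup and overtime, which is generally nonconvex. We prove that equal spacing is asymptotically optimal in long sessions, for all such distributions and all cost parameters, if and only if the response function is concave. In the concave case its total excess cost for $n$ customers is $O(\log n)$. The proof rests on an extremal theorem: for a given positive rate of idling, equal spacing minimizes the long-run fraction of customers who wait longer than $b$, for every $b$ at once. Without any response, this strengthens the classical theorem that deterministic arrivals minimize delay from convex costs to all increasing costs, for log-concave service. In contrast, we give threshold responses under which periodic waves of appointments beat every equally spaced or dome-shaped schedule by an unbounded factor in idle-plus-waiting cost, and are optimal up to a logarithmic factor. For concave responses proportional to the service time, we prove approximate optimality of equal spacing in a low-variability regime.

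*Subject classifications*: appointment scheduling; server behavior; stochastic orders.

## 1. Introduction

Many appointment systems give every customer a slot of the same length. When service times are exogenous, there is good theoretical support for doing so. Optimal slot lengths typically form a dome with a nearly flat top, and equal spacing loses little in a long session. The reason is convexity: waiting times are convex in the slot lengths, so averaging the slots does no harm.

This reasoning fails when the server responds to congestion. The manuscript *Appointment Scheduling and the Effects of Customer Congestion on Service*, which we cite as ASC, lets each service time decrease with the customer's wait and charges for the resulting speedup. Since a server can speed up only so much, one long wait causes less speedup than two waits of half the length. A planner might therefore gain by concentrating delay on a few customers. The experiments in ASC leave this possibility open. When speedup is free, the dome flattens and the *mean-value schedule*, whose slots equal the nominal mean service time, performs well. When speedup is costly, the computed schedules lose the dome shape and become sensitive to the parameters. The analytical results on appointment times in ASC cover two and three customers.

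We study sessions with many identical customers and ask two questions:

- For which congestion responses does equal spacing remain optimal?
- When it is not optimal, how much can be lost, and what should replace it?

For log-concave service times and a response that is subtracted from the service time, the answer to the first question is exactly the concave responses. This is the opposite of what the argument above suggests, because a concave response is the kind that appears to reward concentrating delay. We show that, at a given throughput, equal spacing then minimizes waiting and speedup simultaneously in the long run. For the second question, we exhibit a server who reacts only after a threshold, for whom a repeating pattern of rush, break and steady work beats every dome by an unbounded factor.

Section 2 discusses earlier work and Section 3 states the model. Section 4 treats concave responses and Section 5 treats nonconcave ones. Section 6 considers responses proportional to the service time, and Section 7 concludes. All proofs are in the Appendix.

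## 2. Literature Review

The dome shape was documented by Denton and Gupta (2003), among others, and Hassin and Mendel (2008) compared optimal and equally spaced schedules. Zhou et al. (2021) proved that constant slots are asymptotically optimal for exogenous service times with linear waiting and idle costs. Armony et al. (2019) derived asymptotically optimal schedules in fluid and diffusion scales. In these papers the service times do not depend on the schedule.

A related line of queueing theory establishes that regular arrivals minimize delay. Rogozin (1966) treated renewal arrivals, and Humblet (1982) and Hajek (1983) treated more general arrival processes. Altman et al. (2003) developed the principle through multimodularity. These results concern the mean wait or convex functions of the wait. They do not cover the probability of exceeding a waiting target, or a cost that saturates. The restriction to convex costs matters: Whitt (1984) showed that the companion statement, that deterministic *service* minimizes delay, is false for general increasing costs.

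Queues whose service times depend on waiting were analyzed by Posner (1973) and Whitt (1990), and Chan et al. (2014) studied speedup in a system with returns. ASC introduced this behavior into appointment optimization. It obtained a convex program for a piecewise linear response when speedup is free and does not overcompensate for the wait.

Our main tool is a many-variable version of the location independent risk order of Jewitt (1989). For a pair of distributions, Hu et al. (2006) proved that this order is preserved by log-concave convolution, and Sordo (2009) related it to the usual stochastic order. Kochar et al. (2002) studied convex transformations for the dual excess wealth order. We also use the variation-diminishing argument of Karlin (1968), the convex averaging behind the classical results above, and an order coupling of the kind used by Kamihigashi and Stachurski (2012).

To our knowledge, the following contributions are new:

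- Compared with the queueing results, we prove optimality of regular arrivals in the usual stochastic order for all log-concave service densities, and we allow a concave congestion response.
- Compared with the scheduling results, we treat endogenous service with a nonconvex objective, and we characterize the responses for which equal spacing is asymptotically optimal.

## 3. Model of Congestion Behavior

There are $n$ punctual customers with appointment times $0=a_1\le\dots\le a_n$. The *slot* of customer $i$ is $x_i=a_{i+1}-a_i$. Nominal service times $\xi_1,\dots,\xi_n$ are independent copies of a random variable $\xi$ with mean $\mu$. We write $\zeta=\xi-\mu$ and $\zeta_i=\xi_i-\mu$. A customer who waits $w$ is served in time $\xi_i-\delta(w)$, and we call $\delta$ the *response*.

**ASSUMPTION 1.** *The response is nondecreasing and 1-Lipschitz, with $\delta(0)=0$ and $\delta_\infty=\sup_w\delta(w)<\infty$. Moreover, $\xi\ge\delta_\infty$ almost surely.*

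The Lipschitz condition is Assumption 4 of ASC. It says that the delay passed on to the next customer, $\varphi(w)=w-\delta(w)$, is nondecreasing. The last condition keeps service times nonnegative.

**ASSUMPTION 2.** *The nominal service time has a log-concave density.*

Examples are the uniform, triangular and truncated normal distributions, and shifted gamma and Weibull distributions with shape parameter at least one.

**ASSUMPTION 3.** *The response is concave.*

### 3.1. Scheduling Problem

Let $W_i$ be the wait of customer $i$, and let $I_i$ be the idle time just before that customer's service. Then $W_1=I_1=0$ and

$$W_{i+1}=(\varphi(W_i)+\xi_i-x_i)^+,\qquad I_{i+1}=(x_i-\varphi(W_i)-\xi_i)^+. \tag{1}$$

The last service ends at

$$C_n=a_n+\varphi(W_n)+\xi_n=\sum_{i=1}^n\big(\xi_i+I_i-\delta(W_i)\big). \tag{2}$$

For a waiting cost $\alpha>0$, a speedup cost $\beta\ge0$ and a session length $d\ge0$, the objective of ASC is

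$$g(a)=\mathbb E\Big[\alpha\sum_{i=1}^nW_i+\beta\sum_{i=1}^n\delta(W_i)+(C_n-d)^+\Big]. \tag{3}$$

It is continuous and satisfies $g(a)\ge a_n-d$, so an optimal schedule exists.

### 3.2. Equal Spacing

Let $e(x)$ be the schedule whose slots all equal $x$. We call equal spacing *asymptotically optimal* if $\inf_x g(e(x))-\min_a g(a)=o(n)$.

Under $e(x)$, let $V_t(x)$ be the wait of customer $t+1$, and let $\iota_t(x)$ be the expected idle time just before that customer. Thus $V_0=0$. Since $\varphi$ is nondecreasing, $V_t(x)$ is stochastically nondecreasing in $t$ and nonincreasing in $x$. Consequently $\iota_t(x)$ is nonincreasing in $t$ and nondecreasing in $x$. Taking expectations in (1) gives

$$\iota_t(x)=x-\mu+\mathbb EV_t-\mathbb E\varphi(V_{t-1})\ \ge\ x-\mu+\mathbb E\delta(V_t). \tag{4}$$

Put $c_t(x)=\alpha\mathbb EV_t(x)+\beta\mathbb E\delta(V_t(x))$. We write $V(x)$, $\iota(x)$ and $c(x)$ for the limits as $t\to\infty$, allowing infinite values.

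## 4. Optimality of Equal Spacing for Concave Congestion Behavior

### 4.1. Comparing One Queue with Several

For an integrable random variable $X$, let

$$F_X(y)=\mathbb P(X\le y),\qquad H_X(y)=\mathbb E(y-X)^+=\int_{-\infty}^yF_X(s)\,ds.$$

If the server becomes free at time $X$ and a customer is booked at time $y$, these are the probability of no wait and the expected idle time. We write $\operatorname{avg}_j$ for the average over $j=1,\dots,k$.

**DEFINITION 1.** *Write $V\preceq(X_1,\dots,X_k)$ if, for all real $y,y_1,\dots,y_k$,*

$$H_V(y)>\operatorname{avg}_jH_{X_j}(y_j)\quad\Longrightarrow\quad F_V(y)\ge\operatorname{avg}_jF_{X_j}(y_j). \tag{5}$$

In words, idle time buys at least as much punctuality in the system $V$ as in the $k$ other systems, however it is divided among them. The relation depends only on the marginal distributions. It is unchanged if each variable is shifted by its own constant, which is what allows us to handle unequal slots.

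**LEMMA 1.** *Let $V,X_1,\dots,X_k$ be nonnegative, with $\mathbb P(V=0)>0$ and $V\preceq(X_j)_j$. Then $F_V(b)\ge\operatorname{avg}_jF_{X_j}(b)$ for every $b$.*

The next lemma shows that the relation survives each operation in recursion (1).

**LEMMA 2.** *Suppose Assumptions 1–3 hold and $V\preceq(X_j)_j$.*

*(a) Under the hypotheses of Lemma 1, $\varphi(V)\preceq(\varphi(X_j))_j$.*

*(b) If $\xi$ is independent of the other variables, then $V+\xi\preceq(X_j+\xi)_j$.*

*(c) If $H_V(x)\ge\operatorname{avg}_jH_{X_j}(x_j)$, then $(V-x)^+\preceq((X_j-x_j)^+)_j$.*

### 4.2. Stochastic Optimality

We apply these lemmas to all windows of $t+1$ consecutive customers in an arbitrary schedule.

**THEOREM 1.** *Under Assumptions 1–3, let $1\le t<n$ and $\iota_t(x)>0$. Every schedule with $\sum_i\mathbb EI_i\le(n-t)\iota_t(x)$ satisfies*

$$\frac1{n-t}\sum_{i=t+1}^n\mathbb P(W_i>b)\ \ge\ \mathbb P(V_t(x)>b)\qquad\text{for all }b\ge0.$$

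The same inequality therefore holds for every nonnegative nondecreasing function of the wait. Letting the session grow gives the following result.

**COROLLARY 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $\iota(x)>0$ and an infinite schedule satisfies $\limsup_n n^{-1}\sum_{i\le n}\mathbb EI_i\le\iota(x)$, then*

$$\liminf_n\frac1n\sum_{i\le n}\mathbb P(W_i>b)\ge\mathbb P(V(x)>b)\qquad\text{for all }b\ge0.$$

*(b) Let $\delta\equiv0$ and $x>\mu$. Among all stationary ergodic sequences of interarrival times with mean $x$ that are independent of the service times, the constant sequence gives the stochastically smallest stationary wait.*

Part (b) concerns the ordinary single-server queue. With log-concave service, no arrival pattern of a given rate meets any waiting target more often than regular arrivals do.

### 4.3. Waiting, Speedup and Overtime

Theorem 1 compares schedules with the same idle time. Objective (3) calls for a comparison of schedules with the same duration. Define

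$$B(y,x)=\int_x^y\big(F_\xi(v)-F_\xi(x)\big)\,dv\ \ge0.$$

**THEOREM 2.** *Under Assumptions 1–3, let $1\le t<n$. Every schedule with $\mathbb EC_n\le(n-t)x$ satisfies*

$$\sum_{i=1}^n\mathbb E\delta(W_i)\ge(n-t)\,\mathbb E\delta(V_t(x)), \tag{6}$$

$$\sum_{i=1}^n\mathbb EW_i\ge(n-t)\,\mathbb EV_t(x)+\mathbb P(V_{t-1}(x)=0)\sum_{i=t}^{n-1}B(x_i,x). \tag{7}$$

Inequality (7) comes from convexity, while (6) requires Theorem 1. Together they show that, apart from end effects, uneven slots cannot trade waiting against speedup.

**THEOREM 3.** *Under Assumptions 1–3, fix $\alpha>0$, $\beta\ge0$ and $\bar d\ge0$. There is a constant $K$, depending only on these numbers, $\delta$ and the law of $\xi$, such that the following hold for all $n\ge2$ and $d\le n\bar d$.*

*(a) $\inf_xg(e(x))\le\min_ag(a)+K\log n$.*

*(b) If also $d\le n\mu$ and $\delta_\infty\le\mu-\operatorname{ess\,inf}\xi$, then for every optimal schedule there is an $x$ with*

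$$\sum_{i=1}^{n-1}\min\{(x_i-x)^2,1\}\le K\log n.$$

Part (a) reduces a nonconvex problem in $n-1$ variables to a search over one slot length, at a loss of $O((\log n)/n)$ per customer. Under the conditions of part (b), optimal schedules are themselves nearly flat. However costly speedup is, only $O(\log n)$ slots differ from a common value by more than a fixed tolerance.

We can also explain the performance of the mean-value schedule. If $\delta\not\equiv0$, then $\mathbb EV(x)$ is finite and convex near $x=\mu$, as shown in the proof of the next result. Let $-\Lambda$ be its right derivative at $\mu$. The number $\Lambda\ge0$ does not depend on the costs.

**COROLLARY 2.** *Under Assumptions 1–3, suppose $\delta\not\equiv0$, $d=n\mu$ and $\alpha\Lambda+\beta\le1$. Then $g(e(\mu))\le\min_ag(a)+O(\log n)$.*

In this setting the mean-value schedule is asymptotically optimal whenever speedup is cheaper than overtime and waiting is sufficiently cheap. Without a response, the same schedule produces total waiting of order $n^{3/2}$.

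## 5. Wave Schedules for Nonconcave Congestion Behavior

### 5.1. Necessity of Concavity

**THEOREM 4.** *Let $\delta$ be a response as in Assumption 1. The following are equivalent:*

*(a) $\delta$ is concave.*

*(b) Equal spacing is asymptotically optimal for every $\xi\ge\delta_\infty$ with a log-concave density, every $\alpha>0$ and $\beta\ge0$, and every session length $d=n\bar d$ with fixed $\bar d\ge0$.*

Some assumption on the service distribution is also needed.

**PROPOSITION 1.** *There is an instance satisfying Assumptions 1 and 3, with $d=5n$ and $\xi$ a mixture of two uniform distributions, in which equal spacing is not asymptotically optimal.*

### 5.2. Case of a Threshold Response

Take $\beta=1$ and $d=0$. By (2), $g(a)=n\mu+nJ_n(a)$, where

$$J_n(a)=\frac1n\sum_{i=1}^n\mathbb E(I_i+\alpha W_i)$$

is the usual idle-plus-waiting cost per customer. For a large integer $\tau$, consider the instance

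$$\xi\sim\text{Uniform}[2,3],\qquad\delta(w)=\min\{(w-\tau)^+,2\},\qquad\alpha=\tau^{-2}. \tag{8}$$

Call a schedule a *dome* if its slots are first nondecreasing and then nonincreasing. Equal spacing is a special case. Put $L=\lceil\tau^{4/3}\rceil$ and $h=\lceil2\sqrt L\log\tau\rceil$. The *wave schedule* repeats the following cycle of $L$ slots:

- a break, consisting of one slot of length $\mu+\tau-h$;
- a steady phase of $L-2\tau-1$ slots of length $\mu$;
- a rush of $2\tau$ slots of length $\mu-1$.

**THEOREM 5.** *There are absolute constants $\kappa,K>0$ such that, in instance (8) with $\tau$ sufficiently large:*

*(a) $\liminf_n\inf_{a\text{ dome}}J_n(a)\ge\kappa\,\tau^{-1}$.*

*(b) The wave schedule has $\limsup_nJ_n\le K\tau^{-4/3}\log\tau$.*

*(c) $\liminf_n\min_aJ_n(a)\ge\kappa\,\tau^{-4/3}$.*

The ratio between the best dome and the wave is thus at least of order $\tau^{1/3}/\log\tau$. The rush drives the delay up to the threshold, where the server's response cancels the randomness accumulated so far. The delay is then large but almost known in advance, so a planned break can remove most of it with little risk of idling.

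## 6. Proportional Congestion Behavior

In the experiments of ASC the reduction is proportional to the nominal service time. In our notation, the service time is then

$$\xi_i\big(1-\delta(W_i)/\mu\big), \tag{9}$$

and $\delta$ is the mean reduction. The piecewise linear and logit curves used there correspond to $\delta(w)=\theta\mu\min\{w/\tau,1\}$ and $\delta(w)=\theta\mu\tanh(\kappa w/2)$, where $\theta=\delta_\infty/\mu$ is the maximum proportion of reduction. Both are concave. They are 1-Lipschitz when $\theta\mu\le\tau$ and $\theta\mu\kappa\le2$, respectively.

We do not prove Theorem 3 for (9). We prove an approximate version for the regime in which $\theta$ and the coefficient of variation are small and comparable.

**THEOREM 6.** *Fix a nonzero concave response as in Assumption 1, and a centered random variable $\zeta$ that is bounded below and has a log-concave density. Fix $\alpha>0$, $\beta\ge0$ and $d_0\in\mathbb R$. Consider model (9) with $\xi=\mu+\zeta$ and $d=n(\mu+d_0)$. There is a constant $K$ such that, for all sufficiently large $\mu$,*

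$$\limsup_n\frac1n\Big(\inf_xg(e(x))-\min_ag(a)\Big)\le K\theta\sqrt{\log(1/\theta)},\qquad\theta=\delta_\infty/\mu.$$

## 7. Conclusion

For identical customers under Assumptions 1 and 2, the two questions of the introduction have the following answers.

- Equal spacing is asymptotically optimal in every instance exactly when the response is concave. A planner facing such a server should account for congestion when choosing the slot length, but gains only $O(\log n)$ from varying it.
- For every nonconcave response, some instance loses a fixed amount per customer under equal spacing. For threshold responses the relative loss in idle-plus-waiting cost can be unbounded, even if domes are allowed. In our example, periodic waves are optimal up to a logarithmic factor.

ASC found that schedules were insensitive to the shape of the response, but both shapes it tested were concave. Our results suggest that empirical work should establish whether servers react at once and then saturate, or react only after a threshold.

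The analysis does not cover heterogeneous customers, no-shows or lognormal service times. We also leave open whether Theorem 3 holds exactly for proportional responses, and whether its logarithm can be removed.

## References

ASC. Appointment scheduling and the effects of customer congestion on service. Manuscript submitted to *Management Science*, authors blinded.

Altman, E., B. Gaujal, A. Hordijk. 2003. *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*. Springer.

Armony, M., R. Atar, H. Honnappa. 2019. Asymptotically optimal appointment schedules. *Mathematics of Operations Research* **44**(4) 1345–1380.

Chan, C. W., G. Yom-Tov, G. Escobar. 2014. When to use speedup: An examination of service systems with returns. *Operations Research* **62**(2) 462–482.

Denton, B., D. Gupta. 2003. A sequential bounding approach for optimal appointment scheduling. *IIE Transactions* **35**(11) 1003–1016.

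Hajek, B. 1983. The proof of a folk theorem on queuing delay with applications to routing in networks. *Journal of the ACM* **30**(4) 834–851.

Hassin, R., S. Mendel. 2008. Scheduling arrivals to queues: A single-server model with no-shows. *Management Science* **54**(3) 565–572.

Hu, T., J. Chen, J. Yao. 2006. Preservation of the location independent risk order under convolution. *Insurance: Mathematics and Economics* **38**(2) 406–412.

Humblet, P. A. 1982. Determinism minimizes waiting time in queues. Report LIDS-P-1207, MIT.

Jewitt, I. 1989. Choosing between risky prospects: The characterization of comparative statics results, and location independent risk. *Management Science* **35**(1) 60–70.

Kamihigashi, T., J. Stachurski. 2012. An order-theoretic mixing condition for monotone Markov chains. *Statistics and Probability Letters* **82**(2) 262–267.

Karlin, S. 1968. *Total Positivity*. Stanford University Press.

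Kochar, S. C., X. Li, M. Shaked. 2002. The total time on test transform and the excess wealth stochastic orders of distributions. *Advances in Applied Probability* **34**(4) 826–845.

Posner, M. 1973. Single-server queues with service time dependent on waiting time. *Operations Research* **21**(2) 610–616.

Rogozin, B. A. 1966. Some extremal problems in the theory of mass service. *Theory of Probability and Its Applications* **11**(1) 144–151.

Sordo, M. A. 2009. On the relationship of location-independent riskier order to the usual stochastic order. *Statistics and Probability Letters* **79** 155–157.

Whitt, W. 1984. Minimizing delays in the GI/G/1 queue. *Operations Research* **32**(1) 41–51.

Whitt, W. 1990. Queues with service times and interarrival times depending linearly and randomly upon waiting times. *Queueing Systems* **6** 335–351.

Zhou, S., Y. Ding, W. T. Huh, G. Wan. 2021. Constant job-allowance policies for appointment scheduling: Performance bounds and numerical analysis. *Production and Operations Management* **30**(7) 2211–2231.

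## Appendix

### Proof of Lemma 1

Write $F_j=F_{X_j}$ and $H_j=H_{X_j}$. We first record a consequence of (5) that holds for arbitrary integrable variables. For any $y,y_1,\dots,y_k$, put

$$D(s)=H_V(y+s)-\operatorname{avg}_jH_j(y_j+s). \tag{10}$$

This function is Lipschitz. By (5), its right derivative is nonnegative wherever $D>0$. Hence *once $D$ is positive, it stays positive*.

Now take $y=\epsilon>0$ and all $y_j=0$. Then $D(0)\ge\epsilon\,\mathbb P(V=0)>0$, so $D(b)>0$ for every $b\ge0$. By (5), $F_V(b+\epsilon)\ge\operatorname{avg}_jF_j(b)$. Let $\epsilon\downarrow0$. For $b<0$ both sides vanish. □

### Proof of Lemma 2

When verifying (5) for nonnegative variables, we may assume that all arguments are nonnegative. Indeed, the premise forces $y>0$, and replacing $y_j$ by $y_j^+$ preserves the premise and strengthens the conclusion.

(a) The function $\varphi$ is continuous, convex, nondecreasing and unbounded, with $\varphi(0)=0$. Let $\nu$ be the measure on $[0,\infty)$ for which $\nu([0,s])$ is the right derivative of $\varphi$ at $s$. For $X\ge0$ and $y\ge0$, Fubini's theorem gives

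$$H_{\varphi(X)}(\varphi(y))=\int_0^y\varphi'(s)F_X(s)\,ds=\int\big(H_X(y)-H_X(b)\big)^+\,\nu(db). \tag{11}$$

Suppose $H_{\varphi(V)}(u)>\operatorname{avg}_jH_{\varphi(X_j)}(u_j)$ with $u,u_j\ge0$. Let $y$ and $y_j$ be the largest preimages of $u$ and $u_j$ under $\varphi$. By (11), some $b\ge0$ satisfies

$$\big(H_V(y)-H_V(b)\big)^+>\operatorname{avg}_j\big(H_j(y_j)-H_j(b)\big)^+.$$

The left side is positive, so the inequality remains true without the positive parts. Integrating the conclusion of Lemma 1 gives $H_V(b)\ge\operatorname{avg}_jH_j(b)$. Adding the two inequalities yields $H_V(y)>\operatorname{avg}_jH_j(y_j)$. By (5),

$$F_{\varphi(V)}(u)=F_V(y)\ge\operatorname{avg}_jF_j(y_j)=\operatorname{avg}_jF_{\varphi(X_j)}(u_j).$$

(b) Let $f$ be the density of $\xi$, and let $D$ be any function of the form (10). For $s<s'$ and $u<v$, log-concavity gives

$$f(s-v)f(s'-u)\le f(s-u)f(s'-v).$$

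The product $D^-(u)D^+(v)$ of negative and positive parts vanishes unless $u<v$. Multiplying by this product and integrating gives

$$(D^+*f)(s)\,(D^-*f)(s')\le(D^-*f)(s)\,(D^+*f)(s').$$

All terms are finite because $D$ grows at most linearly. It follows that

$$(D*f)(s)>0\ \text{ and }\ s<s'\quad\Longrightarrow\quad(D*f)(s')\ge0. \tag{12}$$

Suppose (5) fails for $V+\xi$ and $(X_j+\xi)_j$ at $y,y_1,\dots,y_k$. Put $m=\operatorname{avg}_jH_{X_j+\xi}(y_j)$ and $p=\operatorname{avg}_jF_{X_j+\xi}(y_j)$. Then $H_{V+\xi}(y)>m$ and $F_{V+\xi}(y)<p$. These distribution functions are continuous, so $p>0$ implies $m>0$. We can therefore choose $y_0<y$ with $H_{V+\xi}(y_0)=m$.

Form $D$ from $y_0,y_1,\dots,y_k$. Then

$$(D*f)(s)=H_{V+\xi}(y_0+s)-\operatorname{avg}_jH_{X_j+\xi}(y_j+s).$$

At $s=0$ this function vanishes and has derivative $F_{V+\xi}(y_0)-p<0$. It is positive just to the left of zero and negative just to the right, contradicting (12).

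(c) For $y\ge0$,

$$H_{(X-x)^+}(y)=H_X(x+y)-H_X(x),\qquad F_{(X-x)^+}(y)=F_X(x+y).$$

Adding the hypothesis of (c) to the premise of (5) for the truncated variables gives $H_V(x+y)>\operatorname{avg}_jH_j(x_j+y_j)$. Hence $F_V(x+y)\ge\operatorname{avg}_jF_j(x_j+y_j)$, as required. □

### Proof of Theorem 1

Put $k=n-t$ and $X_{j,s}=W_{j+s}$ for $1\le j\le k$ and $0\le s\le t$. We have $\mathbb P(V_s=0)>0$ for all such $s$, because $V_0=0$ and $\iota_s(x)\ge\iota_t(x)>0$ for $s\ge1$.

We show by induction that $V_s\preceq(X_{j,s})_j$. For $s=0$, the premise of (5) forces $y>0$, and then $F_{V_0}(y)=1$. Suppose the claim holds for some $s<t$. Lemma 2(a) and (b) give

$$\varphi(V_s)+\xi\preceq(\varphi(X_{j,s})+\xi)_j.$$

Moreover,

$$H_{\varphi(V_s)+\xi}(x)=\iota_{s+1}(x)\ge\iota_t(x)\ge\operatorname{avg}_j\mathbb EI_{j+s+1}=\operatorname{avg}_jH_{\varphi(X_{j,s})+\xi}(x_{j+s}).$$

Lemma 2(c) now gives the claim for $s+1$. Lemma 1, applied at $s=t$, proves the theorem. □

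This proof applies unchanged to any $k$ queues that follow (1) for $t$ steps from nonnegative integrable initial waits, provided their average expected idle time at each step is at most $\iota_t(x)$. We use that form for Theorem 6.

### Proof of Corollary 1

(a) Fix $t$ and $x'>x$. Since $\iota_t(x)>0$, idling at step $t$ has positive probability under $e(x)$. On that event, replacing $x$ by $x'$ increases the idle time by at least $x'-x$. Thus $\iota_t(x')>\iota_t(x)\ge\iota(x)$.

Theorem 1 therefore applies with $x'$ for all large $n$, and the limit inferior is at least $\mathbb P(V_t(x')>b)$. As $x'\downarrow x$, we have $V_t(x')\uparrow V_t(x)$ on every sample path. Take this limit and then let $t\to\infty$.

(b) Condition on the arrivals, for which $a_n/n\to x$ almost surely, and start the queue empty. Since $\delta\equiv0$,

$$\sum_{i\le n}I_i=\max_{j\le n}\Big(a_j-\sum_{i<j}\xi_i\Big).$$

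By Doob's inequality, the conditional mean of this quantity is at most $n(x-\mu)+o(n)$. By (4), $\iota(x)\ge x-\mu>0$. So (a) holds conditionally, and by Fatou's lemma it holds unconditionally. The stationary wait stochastically dominates each $W_i$ of the initially empty queue, which gives the result. □

### Proof of Theorem 2

Put $k=n-t$ and $S=\sum_i\mathbb EI_i$. If $S<k\iota_t(x)$, then $\iota_t(x)>0$, and (6) follows from Theorem 1 because $\delta$ is nonnegative and nondecreasing. If $S\ge k\iota_t(x)$, then (2) and (4) give

$$\sum_i\mathbb E\delta(W_i)=n\mu+S-\mathbb EC_n\ge k\big(\mu+\iota_t(x)-x\big)\ge k\,\mathbb E\delta(V_t).$$

For (7), drive $V_s$ and $k$ auxiliary queues with the same independent nominal times $\xi'_0,\dots,\xi'_{t-1}$:

$$U_{j,0}=0,\qquad U_{j,s+1}=(\varphi(U_{j,s})+\xi'_s-x_{j+s})^+.$$

By monotonicity, $\mathbb EW_{j+t}\ge\mathbb EU_{j,t}$. Let $\bar U_s=\operatorname{avg}_jU_{j,s}$. For each $s$ we have $\operatorname{avg}_jx_{j+s}\le a_n/k\le x$. Jensen's inequality gives $\bar U_{s+1}\ge(\varphi(\bar U_s)+\xi'_s-x)^+$, so $\bar U_t\ge V_t$ on every sample path.

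On the event $\{V_{t-1}=0\}$, which is independent of $\xi'_{t-1}$, we also have

$$\bar U_t-V_t\ge\operatorname{avg}_j(\xi'_{t-1}-x_{j+t-1})^+-(\xi'_{t-1}-x)^+.$$

With $\ell(y)=\mathbb E(\xi-y)^+$, it follows that

$$\sum_i\mathbb EW_i\ge k\,\mathbb EV_t+\mathbb P(V_{t-1}=0)\sum_{i=t}^{n-1}\big(\ell(x_i)-\ell(x)\big).$$

Finally, $\ell(x_i)-\ell(x)=B(x_i,x)+\ell'(x)(x_i-x)$. Since $\ell'(x)\le0$ and $\sum_{i=t}^{n-1}(x_i-x)\le0$, inequality (7) follows. □

### Convergence under Equal Spacing

**LEMMA 3.** *Under Assumptions 1 and 2, let $u_0>-\delta_\infty$. There are $\lambda,A,K_1>0$ and $\rho\in(0,1)$, depending only on $u_0$, $\delta$ and the law of $\zeta$, such that the following hold for all $x\ge\mu+u_0$ and $t\ge0$.*

*(a) $\mathbb Ee^{\lambda V_t(x)}\le A$.*

*(b) Let $U_t$ follow (1) with constant slot $x$, from an independent initial wait $U_0\ge0$ with $\mathbb Ee^{\lambda U_0}\le A$. Then $\mathbb EU_t-\mathbb EV_t(x)$ and $\mathbb E\delta(U_t)-\mathbb E\delta(V_t(x))$ are at most $K_1\rho^t$.*

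*Proof:* Choose $w_0$ with $\delta(w_0)+u_0>0$. Log-concave densities have exponential tails, so some $\lambda>0$ gives $r=\mathbb Ee^{\lambda(\zeta-\delta(w_0)-u_0)}<1$. Considering $w\ge w_0$ and $w<w_0$ separately, we obtain

$$\mathbb E[e^{\lambda U_{s+1}}\mid U_s=w]\le1+e^{\lambda(\varphi(w)-u_0)}\,\mathbb Ee^{\lambda\zeta}\le re^{\lambda w}+1+e^{\lambda w_0}. \tag{13}$$

This proves (a) with $A=(1+e^{\lambda w_0})/(1-r)$. Iterating (13) for any positive number of steps gives the bound $re^{\lambda w}+A$.

For (b), choose $R>0$ with $Ae^{-\lambda R}<1-r$, and $\eta>0$ with $p_0=\mathbb P(\zeta\le-\eta)\,\mathbb P(\zeta\ge\eta)>0$. Put $m=\lceil R/(2\eta)\rceil$ and $p=p_0^m$. Run $U$ and $V$ independently until the first time $T$ at which $U_T\le V_T$. Afterwards use common service times, which preserves the order.

Before $T$, a step in which $U$ draws $\zeta\le-\eta$ and $V$ draws $\zeta\ge\eta$ either reduces $U-V$ by at least $2\eta$ or brings about $T$. Hence, from any state with $U\le R$, the time $T$ occurs within $m$ steps with probability at least $p$.

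Let $G_j=\mathbb E[e^{\lambda U_{jm}};T>jm]$ and $P_j=\mathbb P(T>jm)$. By (13) and Markov's inequality,

$$G_{j+1}\le rG_j+AP_j,\qquad P_{j+1}\le pe^{-\lambda R}G_j+(1-p)P_j.$$

The coefficient matrix has spectral radius below one because $(1-r)p>Ape^{-\lambda R}$. Thus $G_j$ and $P_j$ decay geometrically. For $j=\lfloor t/m\rfloor$, both differences in (b) are at most $\mathbb E[U_t;T>t]\le(G_j+AP_j)/\lambda$. □

Taking $U_0$ distributed as $V_s(x)$ and letting $s\to\infty$ gives

$$c(x)-c_t(x)\le(\alpha+\beta)K_1\rho^t. \tag{14}$$

Also, $C_n\le nx+W_n+\xi_n$ under $e(x)$. Hence, uniformly in $x\ge\mu+u_0$,

$$g(e(x))\le nc(x)+(nx-d)^++O(1). \tag{15}$$

### Proof of Theorem 3

(a) By (15) there is $K_0$ with $g(e(\mu+1))\le K_0n$ for all $n$ and $d$. At the slot length $\mu-\delta_\infty$, the waits dominate a reflected random walk with centered increments $\zeta_i$, so their means tend to infinity. By continuity in the slot length, we can fix $s$ and $u_0>-\delta_\infty$ with

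$$\mathbb EV_s(\mu+u_0)>2K_0/\alpha. \tag{16}$$

Take $\rho$ from Lemma 3, and put $t=\lceil\log n/\log(1/\rho)\rceil$ and $k=n-t$. Finitely many values of $n$ can be absorbed in $K$, so assume $s\le t\le n/2$.

Let $a$ be optimal and put $x=\mathbb EC_n/k$. Since $\mathbb EC_n\le d+g(a)$, we have $x\le2(\bar d+K_0)$. By (7), $\mathbb EV_t(x)\le2K_0/\alpha$, so (16) forces $x>\mu+u_0$. In particular, $c(x)$ is bounded by a constant.

Let $\Gamma\ge0$ be the last term of (7). Theorem 2, Jensen's inequality for the overtime, and (14) give

$$g(a)\ge kc_t(x)+(kx-d)^++\alpha\Gamma\ge nc(x)+(nx-d)^++\alpha\Gamma-O(\log n). \tag{17}$$

Comparison with (15) proves (a). Since $g(a)\le g(e(x))$, it also proves $\Gamma=O(\log n)$.

(b) We first show that, for large $n$, $x$ lies in a fixed compact subset of the interior of the support of $\xi$. From below, $x\ge\mu+u_0>\operatorname{ess\,inf}\xi$. If $M=\operatorname{ess\,sup}\xi$ is infinite, the upper bound from (a) suffices.

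Suppose $M$ is finite, and consider the slot $M-\eta$ with $0<\eta<M-\mu$. Removing the response only increases the waits. So $V(M-\eta)$ is stochastically dominated by the maximum of a random walk with increments $\xi_i-M+\eta\le\eta$. That maximum is at most $\eta$ times the number of positive partial sums. Therefore

$$\mathbb EV(M-\eta)\le\eta\sum_{j\ge1}\mathbb P\big(\xi_1+\dots+\xi_j>j(M-\eta)\big)=o(\eta)\quad\text{as }\eta\downarrow0,$$

by Chernoff's bound and dominated convergence. Fix $\eta$ with $c(M-\eta)\le\eta/2$. Since $d\le n\mu$, inequality (15) gives

$$kx-d\le g(a)\le n(M-\eta/2)-d+O(1).$$

Hence $x\le M-\eta/4$ for large $n$.

A log-concave density is bounded away from zero on compact subsets of the interior of its support. Thus $B(y,x)$ is at least a fixed positive multiple of $\min\{(y-x)^2,1\}$.

It remains to bound $\mathbb P(V_{t-1}(x)=0)$ below. By Lemma 3(a), at any time the wait is below a fixed level with probability at least $1/2$. From there, a fixed number of consecutive nominal times close to $\operatorname{ess\,inf}\xi$ brings it to zero, and this has a fixed positive probability. The bound $\Gamma=O(\log n)$ now gives (b). □

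### Proof of Corollary 2

Since $\varphi$ is convex and nondecreasing, induction in (1) shows that $V_t(x)$ is convex in $x$ on every sample path. Thus $\mathbb EV(x)$ is convex. By Lemma 3 it is finite for $x>\mu-\delta_\infty$, so $\Lambda$ is finite.

Passing to the limit in the identity in (4) gives $\mathbb E\delta(V(x))=\mu-x+\iota(x)$. Since $\iota$ is nondecreasing, for $x\ge\mu$ we obtain

$$c(\mu)-c(x)\le(\alpha\Lambda+\beta)(x-\mu)\le x-\mu.$$

For $x<\mu$ we have $c(x)\ge c(\mu)$. Hence $c(x)+(x-\mu)^+\ge c(\mu)$ for every $x$. Now (17) gives $\min_ag(a)\ge nc(\mu)-O(\log n)$, while (15) gives $g(e(\mu))\le nc(\mu)+O(1)$. □

### Proof of Theorem 4

Theorem 3 shows that (a) implies (b). Suppose $\delta$ is not concave. Since it is continuous, there are $w',w''\ge0$ such that

$$y:=\tfrac12\big(\delta(w')+\delta(w'')\big)>\delta(\bar w),\qquad\bar w:=\tfrac12(w'+w'').$$

Choose $\eta>0$ with $\delta(\bar w+\eta)\le y-3\eta$, and choose $m\ge\delta_\infty+\eta+w'+w''$. Let $\xi$ be uniform on $[m-\eta,m]$, and set

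$$d=n(m-y),\qquad\beta=0,\qquad\alpha=\eta/(\bar w+\eta).$$

Let $v_i$ alternate between $w'$ and $w''$, and use the nonnegative slots $x_i=m+\varphi(v_i)-v_{i+1}$. Induction gives $W_i\le v_i$, and summing the slots gives $a_n=d+O(1)$. This schedule costs at most $n\alpha\bar w+O(1)$.

Now consider $e(x)$. If $x\ge m-y+\eta$, the overtime is at least $n\eta-O(1)$. Otherwise $\xi_i-x\ge y-2\eta$, so

$$\varphi(w)+\xi_i-x\ge w+\eta\qquad\text{for }w\le\bar w+\eta.$$

By monotonicity, $W_i\ge\min\{(i-1)\eta,\bar w+\eta\}$, and the waiting cost is at least $n\eta-O(1)$. Both bounds are uniform in $x$. Since $\alpha\bar w<\eta$, statement (b) fails. □

### Proof of Proposition 1

Take $\delta(w)=\min\{w,1\}$, $\alpha=1/10$ and $\beta=1$. Let $\xi$ be uniform on $[1.9,2]\cup[5.9,6]$.

Use slots $4,6,4,6,\dots$. Rounding each nominal time up to 2 or 6 can only increase the cost. After rounding, the wait following a slot of length 4 is 2 with probability $1/2$ and is otherwise zero. The wait following a slot of length 6 is 1 with probability $1/4$ and is otherwise zero. No delay passes to the next pair of slots, because $\varphi(1)=0$. The average wait is $5/8$, the average speedup is $3/8$, and overtime is bounded. The cost is therefore at most $7n/16+O(1)$.

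Under $e(x)$ we have $W_{i+1}\ge(\xi_i-x)^+$. Counting only speedup and overtime,

$$g(e(x))\ge(n-1)\Big[\tfrac12\min\{1,(5.9-x)^+\}+(x-5)^+\Big]-5\ge0.45(n-1)-5.$$

Since $7/16<0.45$, the result follows. □

### Proof of Theorem 5

Here $\zeta_i$ is uniform on $[-1/2,1/2]$, and all subscripted constants are absolute and positive. Slots are nonnegative, so

$$W_{i+1}\le W_i+3. \tag{18}$$

(a) Put $t=\lfloor\tau^2/8\rfloor$. Consider the event that $\zeta_1+\dots+\zeta_t\ge\tau/4$ and that every sum of consecutive terms among $\zeta_1,\dots,\zeta_t$ is at most $\tau/2$. By Donsker's theorem, its probability is bounded away from zero for large $\tau$. On this event, the queue with slot $\mu+1/\tau$ does not reach the threshold in $t$ steps, and $V_t\ge\tau/4-t/\tau\ge\tau/8$. Hence $\mathbb EV_t(\mu+1/\tau)\ge\kappa_1\tau$.

In a dome, the indices with $x_i\ge\mu+1/\tau$ form an interval $p\le i<q$, possibly empty. If the $t$ slots preceding customer $i$ all lie outside this interval, monotonicity gives $\mathbb EW_i\ge\kappa_1\tau$. So

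$$\sum_i\mathbb EW_i\ge\kappa_1\tau\big(n-(q-p)-2t\big).$$

Service of customer $q$ cannot start before $a_q$, so $\sum_i\mathbb EI_i\ge(q-p)/\tau-\mathbb EW_p$. By (18) and $W_1=0$,

$$\sum_iW_i\ge\sum_{j\ge0}(W_p-3j)^+\ge W_p^2/6.$$

Apply each of the two waiting bounds to half of the waiting cost, and use $\alpha w^2/12-w\ge-3/\alpha$. This gives

$$nJ_n\ge\frac{q-p}{\tau}+\frac{\kappa_1}{2\tau}\big(n-(q-p)-2t\big)-\frac3\alpha,$$

which proves (a).

(b) For large $\tau$ we have $1\le h\le\tau$ and $L>2\tau+1$. Define deterministic targets by $w_1=\tau+1$ and $w_{i+1}=\varphi(w_i)+\mu-x_i$. Note that $\varphi=\tau$ on $[\tau,\tau+2]$. The break lowers the target to $h$, and it stays there during the steady phase. The rush raises it by one per step until it reaches $\tau+1$, where it remains. In particular, $w_i\ge h$ always, and each of the last $\tau$ steps of a cycle starts from target $\tau+1$. The average target over a cycle is $h+O(\tau^2/L)$.

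Let $\Delta_i=W_i-I_i-w_i$. By (1),

$$\Delta_{i+1}=\varphi\big((w_i+\Delta_i)^+\big)-\varphi(w_i)+\zeta_i. \tag{19}$$

The difference of the two $\varphi$ terms lies between $0$ and $\Delta_i$. Let $Z_r$ be the value of $|\Delta_i|$ at the start of cycle $r$, and let $M_r$ be the largest absolute sum of consecutive $\zeta_i$ within that cycle. Iterating $\Delta_{i+1}\le\Delta_i^++\zeta_i$ and its mirror image shows that $|\Delta_i|\le Z_r+M_r$ throughout the cycle.

When $w_i=\tau+1$, the difference of the $\varphi$ terms in (19) has absolute value at most $(|\Delta_i|-1)^+$. Hence $|\Delta_{i+1}|\le\max\{|\Delta_i|-1/2,\,1/2\}$. Applying this to the last $\tau$ steps gives

$$Z_{r+1}\le\max\{1/2,\ Z_r+M_r-\tau/2\}.$$

The variable $M_r$ is independent of $Z_r$. Hoeffding's maximal inequality gives $\mathbb P(M_r>v)\le2e^{-v^2/(2L)}$, so $\mathbb Ee^{M_r/\sqrt L}\le K_2$. Therefore

$$\mathbb Ee^{Z_{r+1}/\sqrt L}\le2+K_2e^{-\tau/(2\sqrt L)}\,\mathbb Ee^{Z_r/\sqrt L}.$$

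For large $\tau$ the last coefficient is at most $1/2$. It follows that $\limsup_i\mathbb Ee^{|\Delta_i|/\sqrt L}\le4K_2$.

Finally, $W_i\le w_i+|\Delta_i|$ and

$$I_i\le(|\Delta_i|-h)^+\le\sqrt L\,\tau^{-2}e^{|\Delta_i|/\sqrt L}.$$

Thus $\limsup_nJ_n=O\big(\tau^{-2}(h+\tau^2/L+\sqrt L)\big)=O(\tau^{-4/3}\log\tau)$.

(c) Fix any schedule and an index $j$ with $\tau<j\le n-L$. Put $R_j=\sum_{i=j}^{j+L-1}(\xi_i-x_i)$. If $W_i\le\tau$ for all $j\le i<j+L$, there is no speedup in this window, and

$$R_j=W_{j+L}-W_j-\sum_{i=j+1}^{j+L}I_i.$$

Otherwise some wait in the window exceeds $\tau$. By (18), that customer and the preceding $\lfloor\tau/6\rfloor$ customers each wait at least $\tau/2$, for a total of at least $\tau^2/12$. In either case,

$$W_j+W_{j+L}+\sum_{i=j+1}^{j+L}I_i+\frac1L\sum_{i=j-\tau}^{j+L}W_i\ \ge\ \min\Big\{|R_j|,\frac{\tau^2}{12L}\Big\}.$$

The variable $R_j$ is a constant plus a sum of $L$ independent copies of $\zeta$. By symmetry and the central limit theorem, $\mathbb P(|R_j|\ge\kappa_2\sqrt L)\ge1/4$ whatever the constant. Since $\tau^2/L$ is of order $\sqrt L$, the right side has mean at least $\kappa_3\sqrt L$.

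Sum over $j$. Each wait receives weight at most 4, and each idle time receives weight at most $L\le1/\alpha$. Hence

$$(4/\alpha)\,nJ_n\ge\kappa_3\sqrt L\,(n-L-\tau),$$

which proves (c). □

### Proof of Theorem 6

In this proof $W_i$, $I_i$, $C_n$ and $g$ refer to model (9). The quantities $V_t$, $\iota_t$ and $c_t$ still refer to recursion (1), and they depend on $x$ and $\mu$ only through $x-\mu$. Let $\sigma^2=\mathbb E\zeta^2$, fix $t$, and put $\epsilon=\theta\sigma\sqrt t$.

*Coupling.* Model (9) replaces $\xi_i$ in (1) by $\xi_i-\zeta_i\delta(W_i)/\mu$. The extra term has mean zero given the past, and its second moment is at most $\theta^2\sigma^2$. For each $j$, start a copy $X_{j,s}$ of recursion (1) from $X_{j,0}=W_j$, using the same slots and nominal times as the actual system.

The map $\varphi$ and the positive and negative parts are 1-Lipschitz. By orthogonality, the mean squared difference between the two systems therefore grows by at most $\theta^2\sigma^2$ per step. For up to $t$ steps, their waits differ by at most $\epsilon$ in mean absolute value, and so do their idle times.

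*Lower bound.* Take any schedule, and put $k=n-t$, $x=\mathbb EC_n/k$ and $S=\sum_i\mathbb EI_i$. The proof of (7), applied to the copies, gives

$$\sum_i\mathbb EW_i\ge k\big(\mathbb EV_t(x)-\epsilon\big). \tag{20}$$

We also have $\sum_i\mathbb E\delta(W_i)\ge k(\mathbb E\delta(V_t(x))-\epsilon)$. If $S/k+\epsilon<\iota_t(x)$, this follows by applying the remark after the proof of Theorem 1 to the copies. Otherwise it follows from (4) and the identity $\sum_i\mathbb E\delta(W_i)=n\mu+S-\mathbb EC_n$, which remains valid in model (9). Hence

$$g(a)\ge k\big(c_t(x)-(\alpha+\beta)\epsilon\big)+(kx-d)^+. \tag{21}$$

*Upper bound.* By Jensen's inequality, $\mathbb Ee^{\lambda\gamma\zeta}\le\mathbb Ee^{\lambda\zeta}$ for $0\le\gamma\le1$. So (13) and Lemma 3(a) also hold for equal spacing in model (9), with the same constants. Apply Lemma 3(b) to each copy, and then the coupling bound. For $x\ge\mu+u_0$ in a bounded set, we obtain

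$$g(e(x))\le n\big(c_t(x)+(\alpha+\beta)(K_1\rho^t+\epsilon)\big)+(nx-d)^++O(1). \tag{22}$$

Here and below, $O(1)$ refers to $n\to\infty$ with $\mu$ and $t$ fixed.

*Choice of parameters.* The moment bound gives $g(e(\mu+1))\le K_0n+O(1)$ with $K_0$ independent of $\mu$. As in (16), choose $s$ and $u_0>-\delta_\infty$, independently of $\mu$, such that $\mathbb EV_s(\mu+u_0)>K_0/\alpha+2$. Take $\rho$ from Lemma 3 and set $t=\lceil\log\theta/\log\rho\rceil$. For large $\mu$ we have $t\ge s$ and $\epsilon\le1$.

For an optimal schedule, $x=\mathbb EC_n/k$ is bounded as $n\to\infty$, and (20) forces $x>\mu+u_0$ for large $n$. Subtracting (21) from (22) bounds the limit superior in the theorem by

$$(\alpha+\beta)\big(K_1\rho^t+2\theta\sigma\sqrt t\big)\le K\theta\sqrt{\log(1/\theta)}.\qquad\square$$
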